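# Optimal single-pass data reduction for large-scale Vietoris–Rips barcodes in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice reduction reads a point cloud once and keeps one point in each occupied cube. To improve its accuracy by a factor $\varepsilon$, one refines the lattice, which in $\mathbb R^3$ costs up to $\varepsilon^{-3}$ points per original cube.

We determine the optimal exponent for arbitrary finite clouds in $\mathbb R^3$, when Vietoris–Rips barcodes are to be preserved above a fixed multiple of the original lattice size. The worst-case memory of a single-pass algorithm is $\varepsilon^{-1+o(1)}$ in degree zero, $\varepsilon^{-7/4+o(1)}$ in degree one, and $\varepsilon^{-2+o(1)}$ in every higher degree. Deterministic algorithms that retain a subset of the data attain these bounds, and no randomized algorithm has a smaller exponent. With unrestricted access to the data, $O(\varepsilon^{-1})$ points per cube suffice on average in degree one. The exponent $7/4$ comes from a sharp incidence theorem for points and wedges, which is our main technical result.

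## 1. Introduction

Vietoris–Rips complexes grow quickly with the number of points, so large clouds are usually reduced before their persistent homology is computed. Choi, Oh, Park and Yang [7] study a grid-based approach. The Characteristic Lattice Algorithm (CLA) keeps one point in each occupied cube of side $\delta$. Its refinement RCLA also discards sparsely occupied cubes in order to remove noise. Both read the data once. Their guarantees, like those for random subsampling [6], come from Hausdorff stability, so an error of $\varepsilon\delta$ calls for an $\varepsilon\delta$-dense output.

Density is not always necessary. Arnal, Cohen-Steiner and Divol [2] proved that large-scale Čech features of a sampled manifold are quadratically more accurate than the sample. Dudley's construction and the theory of $\varepsilon$-kernels give a similar gain for convex hulls [9, 1]. For Vietoris–Rips complexes, Sheehy [15] reduces the number of simplices by using nets, and Kerber and Schreiber [11] process a given tower of complexes as a stream. These works do not say how much of a point cloud must be remembered.

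We answer this question in $\mathbb R^3$. Let $B_n^+(X)$ be the degree-$n$ Vietoris–Rips barcode of $X$, with every bar intersected with $[100\delta,\infty)$. Put
$$e_0=1,\qquad e_1=\tfrac74,\qquad e_n=2\quad(n\ge2).$$

**Theorem 1.1.** *Fix $n\ge0$ and $\kappa>0$, and let $\varepsilon>0$ be sufficiently small.*

1. *There is a deterministic single-pass algorithm which, for every finite $X\subset\mathbb R^3$, keeps at most $\varepsilon^{-e_n-\kappa}$ points per occupied cube and returns $Y\subseteq X$ with*
$$d_B\bigl(B_j^+(X),B_j^+(Y)\bigr)\le\varepsilon\delta\qquad(0\le j\le n).$$
*With $O(\varepsilon^{-2})$ points per cube, this holds in all degrees at once.*
2. *Any single-pass algorithm that returns a barcode within $\varepsilon\delta$ of $B_n^+(X)$ with probability at least $2/3$ needs $\varepsilon^{-e_n+\kappa}$ bits in the worst case. This holds even for clouds in a ball of radius $1000\delta$.*

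In such a ball, rounding lets us store a point in $O(\log(1/\varepsilon))$ bits. Hence the exponents match.

The paper makes three contributions.

1. We prove a stability theorem for subsets that need not be dense, and derive the algorithms from it. We also show that the single-pass restriction has a polynomial cost in degree one (Section 3).
2. We prove the lower bounds. In degree one we use Pohoata's construction [14] for the planar minimal distance problem (Section 4).
3. We prove the matching upper bound for points and wedges in space (Section 5). It builds on the planar work of Cohen, Pohoata and Zakharov [8]. The new difficulty is that the points need not lie near any smooth surface.

Section 2 collects the background, and Section 6 gives concluding remarks.

## 2. Preliminaries

We rescale so that $\delta=1$. The complex $VR_r(X)$ consists of the subsets of $X$ of diameter at most $2r$. Homology has coefficients in a field, and $d_B$ is the bottleneck distance. A single-pass algorithm receives the points in arbitrary order, and its memory is what it retains between arrivals.

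**Proposition 2.1** ([3]). *Suppose that the structure maps from $r$ to $r+\varepsilon$ vanish on the kernel and cokernel of a morphism of pointwise finite-dimensional persistence modules. Then the two barcodes are within bottleneck distance $\varepsilon$.*

We apply this to modules that are set to zero below $r=100$. We also need two planar results.

**Proposition 2.2** ([8, Theorem 1.1]). *Let $\beta>3/2$. Suppose that $p_1,\dots,p_N\in[-1,1]^2$ and lines $\ell_i\ni p_i$ satisfy $d(p_j,\ell_i)\ge w$ for $i\ne j$, where $0<w\le1$. Then $N\le C_\beta w^{-\beta}$.*

For finite multisets $\mathcal P$ of points in $[-1,1]^2$ and $\mathcal L$ of lines meeting this square, put
$$\mathcal I(w)=w^{-1}\sum_{p,\ell}\chi\bigl(d(p,\ell)/w\bigr).$$
Here $\chi$ is the bump function of [8]. It takes values in $[0,1]$, equals $1$ on $[-0.4,0.4]$, and vanishes outside $[-0.6,0.6]$. Let $M_{\mathcal P}(w)$ and $M_{\mathcal L}(w)$ be the largest numbers of elements in a $w$-ball of points and of lines, respectively.

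**Proposition 2.3** (high–low inequality, [8, Theorem 1.7]).
$$|\mathcal I(w)-\mathcal I(w/2)|\le C\bigl(|\mathcal P|\,|\mathcal L|\,M_{\mathcal P}(w)M_{\mathcal L}(w)\,w^{-3}\bigr)^{1/2}.$$

## 3. Lattice reduction by kernels

### 3.1. Kernels and their sizes

**Definition 3.1.** Let $A$ be a lattice cube with center $c$. A *probe* is a finite set $Z$ of points at distance at least $100$ from $c$, whose unit directions from $c$ have pairwise inner products at least $0.4$. A point $y$ *$\varepsilon$-replaces $x$ for $Z$* if
$$|y-z|\le|x-z|+\varepsilon\qquad\text{for all }z\in Z.$$
For finite $X\subset A$, a subset $Y\subseteq X$ is an *$(n,\varepsilon)$-kernel* if, for every $x\in X$ and every probe $Z$ with $|Z|\le n+1$, some $y\in Y$ $\varepsilon$-replaces $x$ for $Z$.

A union of kernels is a kernel of the union. When one takes a kernel of a kernel, the errors add.

Degree one leads to the following problem. A *flag* is a tuple $\omega=(x,y,f,s,\sigma)\in[-1,1]^5$. It represents the point $(x,y,f)$ together with its *edge*, the line through that point in direction $(1,s,\sigma)$. For two flags, put
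$$V(\omega,\omega')=f'-f-\sigma(x'-x),\qquad W(\omega,\omega')=y'-y-s(x'-x).$$
An *$\varepsilon$-configuration* is a finite set of flags such that
$$V(\omega,\omega')\le|W(\omega,\omega')|-\varepsilon\qquad(\omega\ne\omega').$$
Thus the wedge above each edge avoids all the other points, with a margin.

**Theorem 3.2.** *For every $\kappa>0$, an $\varepsilon$-configuration with $0<\varepsilon<1$ has at most $C_\kappa\varepsilon^{-7/4-\kappa}$ flags.*

The proof is in Section 5.

**Lemma 3.3.** *Every finite subset $X$ of a cube has:*

1. *a $(0,\varepsilon)$-kernel of size $O(\varepsilon^{-1})$;*
2. *a subset of size $O(\varepsilon^{-2})$ that is an $(n,\varepsilon)$-kernel for every $n$;*
3. *a $(1,\varepsilon)$-kernel of size $O_\kappa(\varepsilon^{-7/4-\kappa}\log(|X|+1))$.*

*Proof.* (1) This is Dudley's construction. Take a $\sqrt\varepsilon$-net on the sphere of radius $3$ about $c$, and keep a nearest point of $X$ to each net point. Given $x$ and $z$, let $q$ be a net point closest to the intersection of $[x,z]$ with the sphere. The point $y$ kept for $q$ satisfies
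$$|y-z|\le|x-q|+|q-z|\le|x-z|+\varepsilon.$$

(2) Fix a $0.1$-net of unit vectors. For each vector $u$ in it, divide the cube into $O(\varepsilon^{-2})$ columns parallel to $u$, with cross-sections of diameter at most $\varepsilon$. In each occupied column, keep a point maximizing $u\cdot x$.

For any probe $Z$, some $u$ satisfies $u\cdot(z-p)\ge0$ for all $z\in Z$ and $p\in A$. The point kept in the column of $x$ is $x+tu+e$, with $t\ge0$ and $|e|\le\varepsilon$. Along the segment from $x$ to this point, each distance to $z\in Z$ increases by at most $\varepsilon$.

(3) Call a set *irreducible* if each of its points has a probe of size at most two for which no other point of the set $\varepsilon$-replaces it. We first bound the size of such a set.

Let $n_\pm$ be the unit vectors from a point $p$ to its two probe points, which may coincide. They form an acute angle. By Taylor's formula, every other point $p+\Delta$ satisfies $\min_\pm n_\pm\cdot\Delta\le|\Delta|^2-\varepsilon$. Choose orthonormal vectors $a,b$ along $n_++n_-$ and $n_+-n_-$. Then
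$$\min_\pm\,(a\pm b)\cdot\Delta\le2|\Delta|^2-\varepsilon. \tag{3.1}$$

Split the set into $O(1)$ classes. In each class we may use orthonormal coordinates $(x,y,h)$ in which all points are within $10^{-3}$ of the origin, and $a,b$ are within $10^{-3}$ of the $h$- and $y$-directions. Put $f=h-3(x^2+y^2+h^2)$. Substituting
$$\Delta h=\Delta f+6p\cdot\Delta+3|\Delta|^2$$
absorbs the quadratic term in (3.1). We obtain $\min_\pm\lambda_\pm(\Delta x,\Delta y,\Delta f)\le-\varepsilon$, where the linear forms $\lambda_\pm$ have coefficients within $1/50$ of $(0,\pm1,1)$. Solving for $\Delta f$ gives
$$\Delta f-\sigma\Delta x\le2|\Delta y-s\Delta x|-\varepsilon/2,$$
with $s,\sigma\in[-1,1]$ depending only on $p$. Halving $f$ and $\sigma$ produces an $\varepsilon/4$-configuration. By Theorem 3.2, irreducible sets have size $O_\kappa(\varepsilon^{-7/4-\kappa})$.

A kernel is a subset meeting every set
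$$E(x,Z)=\{y\in X: y\ \varepsilon\text{-replaces }x\text{ for }Z\}.$$
Each of these is cut out by two balls, so there are $|X|^{O(1)}$ of them. Let $t$ be their fractional hitting number. By linear programming duality, there is a distribution on pairs $(x,Z)$ for which $\mathbf P(y\in E(x,Z))\le1/t$ for every $y$.

Sample $\lceil t/2\rceil$ pairs independently. Each $E(x_i,Z_i)$ contains some $x_j$ with $j\ne i$ with probability less than $1/2$. Hence there is an irreducible set of size at least $t/4$. Random rounding of a fractional hitting set now gives a kernel of size $O(t\log(|X|+1))$. $\square$

### 3.2. Stability theorem for kernels

**Theorem 3.4.** *Let $\varepsilon\le1$. Suppose that $Y\subseteq X$ and that $Y\cap A$ is an $(n,\varepsilon)$-kernel of $X\cap A$ for every cube $A$. Then $d_B(B_j^+(X),B_j^+(Y))\le\varepsilon$ for $j\le n$.*

*Proof.* Number the occupied cubes $1,\dots,N$, and let $X_i,Y_i$ be the corresponding subsets. Fix $r\ge100$. Let $K_i$ be the clique complex on
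$$Y_1\cup\dots\cup Y_i\cup X_{i+1}\cup\dots\cup X_N$$
in which an edge with $l$ endpoints in the first $i$ cubes is present when its length is at most $2r+l\varepsilon$. Thus $K_0=VR_r(X)$ and $K_N=VR_{r+\varepsilon}(Y)$.

Consider a simplex $S\cup S'$ of $K_{i-1}$ of dimension at most $n+1$, where $\varnothing\ne S\subseteq X_i$ and $S'\cap X_i=\varnothing$. Points of $S'$ within $2r-1$ of the center of cube $i$ are adjacent to all of $X_i$. The remaining points have mutual distances at most $2r+2$, so by the law of cosines they form a probe. Hence some $y\in Y_i$ is adjacent in $K_i$ to all of $S'$.

The subcomplex of $K_i$ induced on $S'\cup Y_i$ is therefore a cone. Assign it to $S\cup S'$, and assign each simplex disjoint from $X_i$ to itself. This is an acyclic carrier. It gives a chain map from the $(n+1)$-skeleton of $K_{i-1}$ to $K_i$ that fixes every simplex whose vertices all survive.

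The subcomplex of $VR_{r+\varepsilon}(X)$ induced on $S'\cup X_i$ is also a cone. So, in that complex, the chain map is homotopic to the inclusion through degree $n$.

Composing gives a map $H_j(VR_r(X))\to H_j(VR_{r+\varepsilon}(Y))$. Its composites with the maps induced by $Y\subseteq X$ are the structure maps. Proposition 2.1 applies. $\square$

### 3.3. Implementation in a single pass

*Proof of Theorem 1.1(1).* The kernels in Lemma 3.3(1) and (2) can be updated point by point. For $n=1$, fix $L=C\lceil\log(1/\varepsilon)\rceil$ and run the following in each cube. The retained set $Y$ is a union of buckets, each having a level.

**Algorithm 1.** When a point $x$ arrives:

1. Discard $x$ if, for every probe of size at most two, some point of $Y$ $(2\varepsilon/3)$-replaces it.
2. Otherwise accept $x$ as a bucket of level zero.
3. While two buckets have the same level, replace them by a smallest $(1,\varepsilon/3L)$-kernel of their union, at the next level.

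Step 3 is the usual merge-and-reduce scheme; see [1]. As long as the levels are at most $L$, the set $Y$ is a $(1,\varepsilon/3)$-kernel of the accepted points. A point within $\varepsilon/3$ of an accepted point is therefore discarded. Thus only $O(\varepsilon^{-3})$ points are ever accepted, and level $L$ is never exceeded.

The final $Y$ is a $(1,\varepsilon)$-kernel of the entire input. Lemma 3.3(3), used with a smaller $\kappa$, bounds the memory. Theorem 3.4 bounds the error. $\square$

**Remark 3.5.** Every occupied cube remains represented. So the full barcodes also satisfy the usual lattice bound $\sqrt3\,\delta$. The algorithm can be applied to the denoised output of RCLA, in which case the two errors add. Our memory bounds do not include that denoising step.

### 3.4. Comparison with unrestricted access

**Theorem 3.6.** *If $X$ occupies $N$ cubes and $\varepsilon\le1$, there is $Y\subseteq X$ with $|Y|=O(N/\varepsilon)$ and $d_B(B_j^+(X),B_j^+(Y))\le\varepsilon$ for $j=0,1$.*

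*Proof.* Let $Y_0$ be the union of the kernels from Lemma 3.3(1), and choose a base point $k_A\in Y_0$ in each occupied cube $A$. Orient each edge $xy$ of $X$, with $x\in A$ and $y\in A'$. Let $x'\in Y_0\cap A$ be nearest to $y$, and let $y'\in Y_0\cap A'$ be nearest to $x'$. Define $\psi(xy)$ to be the path $k_Ax'y'k_{A'}$.

If $xy\in VR_r(X)$ and $r\ge100$, then the triangles $k_Axx'$, $xx'y$, $x'yy'$ and $yy'k_{A'}$ are present at scale $r+\varepsilon$. Hence, whenever $Y_0\subseteq X'\subseteq X$, every cycle $c$ of $VR_r(X')$ is homologous to $\psi(c)$ in $VR_{r+\varepsilon}(X')$.

Process the triangles $T$ of $X$ in order of $r_T=\max(100,\operatorname{diam}T/2)$. Select $T$ unless $\psi(\partial T)$ is a linear combination of earlier selected cycles and boundaries in $VR_{r_T+\varepsilon}(Y_0)$. Form $Y$ by adding the vertices of the selected triangles to $Y_0$. Then $\psi$ sends boundaries of $VR_r(X)$ to boundaries of $VR_{r+\varepsilon}(Y)$. Proposition 2.1 gives the bound in degree one, and Theorem 3.4 gives it in degree zero.

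To count the selected triangles, we use the relative neighborhood graph, as in [12]. Order the edges of $Y_0$ by length, breaking ties arbitrarily. Let $G$ consist of the edges that are not the last edge of any triangle. Adjacent edges of $G$ form angles of at least $60^\circ$, so $G$ has $O(|Y_0|)$ edges.

Recursively replacing each other edge by two earlier ones defines a linear map from cycles on $Y_0$ to cycles of $G$. It preserves homology classes at every scale. The selected cycles therefore have linearly independent images, and there are $O(|Y_0|)$ of them. $\square$

## 4. Lower bounds

The next lemma is due to Pohoata [14]. We include the number-field argument for completeness.

**Lemma 4.1.** *For $\kappa>0$ and small $w$, there are at least $w^{-3/2+\kappa}$ points $p_i\in[0,1]^2$ and lines $\ell_i\ni p_i$ with $d(p_j,\ell_i)\ge w$ for $i\ne j$.*

*Proof.* Fix a totally real number field of degree $d$, embedded in $\mathbb R$. Let $x$ range over its integers with all conjugates at most $M$ in absolute value. Let $c$ range over its integers of trace zero with all conjugates at most $M^2$ in absolute value. The number of pairs $(x,c)$ is of order $M^{3d-2}$.

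Take the point $(x/M,(x^2+c)/M^2)$ with slope $2x/M$. The vertical distance from this line to another point is $|(x'-x)^2+c'-c|/M^2$. The algebraic integer in the numerator is nonzero, because it has positive trace when $x'\ne x$. Its norm is therefore at least one in absolute value, so the distance is $\Omega(M^{-2d})$. Take $d$ large and rescale. $\square$

*Proof of Theorem 1.1(2).* First let $n\le2$. We choose $S\subset[0,1]^2$, and vectors $\nu_0,\dots,\nu_n$ for each $p\in S$, such that
$$|q-p|^2+2\max_l\nu_l\cdot(p-q)\ge\varepsilon\qquad(q\in S\setminus\{p\}). \tag{4.1}$$

- For $n=0$, use a grid of spacing $\sqrt\varepsilon$ and $\nu_0=0$.
- For $n=2$, use a grid of spacing $\varepsilon$ and three unit vectors summing to zero.
- For $n=1$, apply Lemma 4.1 with $w=\sqrt\varepsilon$, and shrink the result by the factor $\sqrt\varepsilon$. Place $\Omega(1/\varepsilon)$ copies at mutual distances at least $\sqrt\varepsilon$. Let $\nu_0=-\nu_1$ be a unit normal to the line at $p$.

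In each case we can arrange that $|S|\ge\varepsilon^{-e_n+\kappa/2}$.

The stream begins with $S'\times\{0\}$, for an arbitrary $S'\subseteq S$. To test whether $p\in S'$, append
$$z_l=(p+\nu_l,3),\qquad a_l=(p-\nu_l/2,0)\qquad(0\le l\le n).$$
For $n=0$, use instead $z_0=(p,\sqrt{10})$ and $a_0=(p+(1/2,0),0)$.

Consider squared distance thresholds in $[10,10+\varepsilon)$. All points of height zero are mutually adjacent, as are all the $z_l$. The points $a_j,z_l$ are adjacent exactly when $j\ne l$.

If $p\in S'$, the complex is a cone with apex $(p,0)$ at these and all larger thresholds. If $p\notin S'$, then (4.1) shows that $z_0\cdots z_n$ is a maximal simplex. It belongs to the cross-polytope cycle on the points $z_l,a_l$. This cycle is therefore nonzero in reduced homology throughout the interval.

For $n>2$, we suspend this construction. Use the data for $n=2$, with $S$ restricted to a sufficiently small square, whose size depends only on $n$. The points
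$$w_\pm=(p,3/2)\pm1.6(\cos\theta,\sin\theta,0)$$
are at distance $3.2>\sqrt{10+\varepsilon}$ from each other. Both are within $3.1$ of every earlier point. At most finitely many such pairs can be mutually adjacent, so we replace $1.6$ by a number slightly larger than $\sqrt{10}/2$, depending on $n$. We can then place $n-2$ antipodal pairs at equally spaced angles so that only antipodal points are nonadjacent. For small $\varepsilon$, each pair suspends the complex throughout the interval. If $p\in S'$, the point $(p,0)$ is still an apex.

Scale the construction by $100$, and put $r_0=50\sqrt{10}$. If $p\notin S'$, a finite degree-$n$ bar contains $[r_0,r_0+7\varepsilon)$. If $p\in S'$, no finite bar extends past $r_0$. Thus an $\varepsilon$-accurate output has a finite bar containing $[r_0+2\varepsilon,r_0+5\varepsilon]$ exactly when $p\notin S'$.

The memory after reading $S'$ therefore answers any one membership query with probability at least $2/3$. By the lower bound for the one-way Index problem [13], it contains $\Omega(|S|)$ bits. $\square$

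## 5. The incidence theorem for points and wedges

We now prove Theorem 3.2 by contradiction. From a counterexample, we zoom in until the planar projections of the flags have a simple scaling law. The wedge condition then forces the heights to be concave along lines. We upgrade this to flatness over planar regions, which concentrates more flags in a thin slab than the construction allows.

The planar rescalings and the use of the high–low inequality follow [8].

### 5.1. Pieces

Suppose that, for some $\kappa_0>0$, there are configurations of size at least $\varepsilon^{-7/4-3\kappa_0}$ with $\varepsilon$ arbitrarily small. Fix $\beta=3/2+\kappa_0$.

A set of flags *fits* $(u,v,H)$ if there are $x_0,y_0,s_0$ and a plane $\Pi(x,y)=\pi_0+\pi_1x+\pi_2y$, with $|\pi_2|\le1$, such that all its flags satisfy
$$|x-x_0|\le u,\qquad|s-s_0|\le v,\qquad|y-y_0-s_0(x-x_0)|\le uv, \tag{5.1}$$
$$|f-\Pi(x,y)|\le H,\qquad|\sigma-\pi_1-\pi_2s|\le H/u. \tag{5.2}$$
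Dividing the three differences in (5.1) by $u,v,uv$ gives *normalized planar coordinates*. This divides $W$ by $uv$.

A *piece* is a subset $\mathcal Y$ of an $\varepsilon$-configuration together with such data, where $u,v\le1$ and $\varepsilon\le H\le uv$. Put
$$R(\mathcal Y)=|\mathcal Y|\,(\varepsilon/uv)^\beta(\varepsilon/H)^{1/4}.$$
A *subpiece* is a piece $\mathcal Y'\subseteq\mathcal Y$ with $u'\le u$, $v'\le v$ and $H'\le H$. Its *depth* is $d=\log(uv/u'v')$.

**Lemma 5.1.**

1. *Every piece satisfies $R(\mathcal Y)\le C(H/\varepsilon)^2$.*
2. *If a subset of a configuration fits $(u,v,Kuv)$ with $K\ge1$, it is covered by $K^2(\log3K)^{O(1)}$ sets fitting $(u/K,v,uv/K)$.*

*Proof.* (1) Subdivide the two ranges in (5.2). This gives $O((H/\varepsilon)^2)$ parts in which $|V-\pi_2W|\le\varepsilon/2$. Distinct flags in one part then satisfy $|W|\ge\varepsilon/4$. Apply Proposition 2.2 in normalized coordinates.

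(2) The values of $\sigma$ have range $O(Kv)$, and
$$(\sigma'-\sigma)(x'-x)=V(\omega,\omega')+V(\omega',\omega)\le Cuv. \tag{5.3}$$
Divide the ranges of $x$ and $\sigma$ into about $\sqrt K$ intervals each. By (5.3), each increasing diagonal of this grid has $O(1)$ occupied cells. Subdivide the third range in (5.1) as well. This gives $O(K)$ sets, in each of which $u$ is replaced by $u/\sqrt K$ and $\sigma$ has range $O(\sqrt K\,v)$.

After $O(\log\log3K)$ rounds, the length is $O(u/K)$ and $\sigma$ has range $O(v)$. The identity in (5.3) and the inequality $V\le|W|$ then give $|V|=O(uv/K)$. A bounded further subdivision completes the proof. $\square$

**Lemma 5.2.** *For every small $\zeta>0$, there are $\Lambda\ge1/\zeta$ and a finite rooted tree of pieces with the following properties.*

1. *The children of a node are disjoint subpieces of depth $O(\zeta\Lambda)$.*
2. *The leaves have depth at least $\Lambda$ in the root, and cover a fraction $e^{-O(\zeta\Lambda)}$ of it.*
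3. *Every node $\mathcal Y$ has $H/\varepsilon\ge e^{\Lambda/\zeta}$, and all its subpieces satisfy $R(\mathcal Y')\le e^{O(\zeta\Lambda)}R(\mathcal Y)$.*

*Proof.* Call a piece *$(\gamma,N)$-spread* if $R(\mathcal Y)\ge e^{N^2}$ and all its subpieces satisfy
$$R(\mathcal Y')\le4R(\mathcal Y)e^{-\gamma\min(d,N)}.$$
Let $\gamma$ be the supremum of the exponents for which spread pieces exist with $N$ arbitrarily large.

Maximizing $R(\mathcal Y)(\varepsilon/uv)^{\kappa_0}$, within a factor of two, in our counterexamples shows that $\gamma\ge\kappa_0$. On the other hand, a piece is covered by $O(e^{3N})$ sets fitting $(ue^{-N},v,He^{-N})$. For a spread piece these are subpieces, by Lemma 5.1(1). Hence $\gamma\le3$.

Choose $N_0\ge1$ such that no piece is $(\gamma+\zeta,N_0)$-spread. Take as the root a $(\gamma-\zeta,N)$-spread piece with $N\ge N_0/\zeta^2$, and put $\Lambda=\zeta N$.

Split each node $\mathcal Y$ of total depth less than $\Lambda$ as follows. Its value of $R$ is at least $e^{N^2-O(\Lambda)}$. While at least half of it remains, the remainder is not $(\gamma+\zeta,N_0)$-spread. We can therefore remove a child with
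$$R(\mathcal Y')>2R(\mathcal Y)e^{-(\gamma+\zeta)\min(d,N_0)}.$$
Discard the final remainder.

Consider a branch with $j$ steps of depths $d_i$. Put $d=\sum d_i$ and $d^*=\sum\min(d_i,N_0)$, so that $d^*\le\Lambda+N_0$. Since the root is spread,
$$j\log2+(\gamma-\zeta)\min(d,N)\le(\gamma+\zeta)d^*+\log4.$$
It follows that $d<N$, $j=O(\zeta\Lambda)$ and $d-d^*=O(\zeta\Lambda)$. This proves (1) and (2).

Let $R_0$ be the value of $R$ at the root. A node of depth $d$ has $R\ge R_0e^{-(\gamma+\zeta)d}$, while its subpieces have $R\le4R_0e^{-(\gamma-\zeta)d}$. Together with Lemma 5.1(1), this proves (3). $\square$

### 5.2. Dimensions and profiles

We use Hrushovski's coarse dimension [10] to keep track of exponents; see [4, Section 2] for an exposition.

Work in a $(2^{\aleph_0})^+$-saturated elementary extension of the usual superstructure over $\mathbb R$, with all standard reals named. Parameter sets have cardinality at most the continuum. Fix an infinitesimal $\rho>0$, and write $o(1)$ for an infinitesimal. For a tuple $U$ and parameters $D$, define
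$$\dim(U\mid D)=\inf\Bigl\{\operatorname{st}\frac{\log|E|}{\log(1/\rho)}:\ U\in E,\ E\text{ hyperfinite and definable from }D,\rho\Bigr\}.$$
Two tuples are *conjugate over $D$* if they satisfy the same formulas with these parameters. For tuples of finite dimension, we use the following standard facts.

- Dimension is invariant under conjugacy, and does not increase when parameters are added.
- $\dim(U,U'\mid D)=\dim(U\mid D)+\dim(U'\mid U,D)$.
- For any $D'$, some conjugate $U'$ of $U$ over $D$ is *independent* of $D'$, meaning that $\dim(U'\mid D,D')=\dim(U\mid D)$.

Put $I(U;U'\mid D)=\dim(U\mid D)-\dim(U\mid U',D)$. We say that $D$ *determines* $U$ if $\dim(U\mid D)=0$.

**Definition 5.3.** A *model* consists of a piece $\mathcal Y$ in the extension, an infinitesimal $\rho$, and a flag $\omega\in\mathcal Y$, subject to two conditions. Densities are relative to $\mathcal Y$.

- **(M1)** Suppose that a subset fits $(u',v',H')\le(u,v,H)$, with $\min(u'v',H')\ge H\rho^M$ for some standard $M$. Then its density is at most
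$$\rho^{o(1)}(u'v'/uv)^\beta(H'/H)^{1/4}.$$
- **(M2)** For every standard $c>0$, the flag $\omega$ lies in no set of density at most $\rho^c$ that is definable from $\mathcal Y,\rho$.

We always include $\mathcal Y$ among the parameters. Taking a union over the possible values of a tuple $U$, we obtain from (M2):
$$\text{every $U$-definable set containing $\omega$ has density at least }\rho^{\dim U+o(1)}. \tag{5.4}$$

Use the normalized planar coordinates of $\mathcal Y$. For standard $\xi,\eta\ge0$, let $X_\xi$ be the grid interval of length $\rho^\xi$ containing $x$. Let $\Theta_\eta$ be the grid interval of length $\rho^\eta$ containing $s$, with left endpoint $s_1$. The *cell* $Q(\xi,\eta)$ of a flag records $X_\xi$, $\Theta_\eta$, and the grid interval of length $\rho^{\xi+\eta}$ containing $y-s_1x$. Finer cells determine coarser ones.

The *profile* of the model is $g(z)=\dim Q(z)$, where $z=(\xi,\eta)$. It is nondecreasing and $2$-Lipschitz in each variable. By (5.4), and because few cells can have large density, the cell of $\omega$ has density $\rho^{g(z)+o(1)}$. Therefore
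$$g(z)\ge\beta|z|,\qquad\text{where }|z|=\xi+\eta.$$

Replacing $\rho$ by $\rho^r$ gives the profile $g(r\,\cdot)/r$. Pointwise limits of profiles are also profiles, by saturation. Indeed, (M1), (M2) and prescribed cell densities are families of first-order conditions.

At a base point $z=(\xi,\eta)$, write
$$P^t=Q(\xi+t,\eta),\quad L^t=Q(\xi,\eta+t),\quad X^t=X_{\xi+t},\quad\Theta^t=\Theta_{\eta+t}.$$
After normalizing $Q(z)$, the cells $P^t$ and $L^t$ describe the planar point and planar line of the flag at resolution $\rho^t$. Over $Q(z)$, the following facts are immediate.

- The pairs $(P^t,L^t)$, $(P^t,\Theta^t)$ and $(L^t,X^t)$ determine one another.
- Each of $\dim(P^t\mid X^t)$, $\dim(L^t\mid\Theta^t)$ and $\dim(Q(\xi+t,\eta+t)\mid P^t,L^t)$ is at most $t$.

**Lemma 5.4.** *Let $D$ determine $Q(z)$, and let $\kappa>0$. Put*
$$J(t)=\dim(P^t\mid D)+\dim(L^t\mid D),\qquad I(t)=I(P^t;L^t\mid D).$$

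1. *$I(T)\ge T-\frac12\max_{0\le t\le T}(3t-J(t))$.*
2. *If $J(t)\ge(1+\kappa)t+2\min(I(t),t)$ on $[0,T]$, then $I(t)\ge t$ and $J(t)\ge(3+\kappa)t$ there.*
3. *Suppose that $I(T)\le T$ and that $J(t)\ge(3+\kappa)t$ on $[0,T]$. Then anything determined both by $(D,P^T)$ and by $(D,L^T)$ is determined by $D$.*

*Proof.* (1) Choose $D$-definable sets $\mathcal P\ni P^T$ and $\mathcal L\ni L^T$ whose exponents are within $\zeta$ of their dimensions. For $t$ in a $\zeta$-grid, require also that the fibres over depth-$t$ cells have exponents at most $\dim(P^T\mid P^t,D)+\zeta$ and $\dim(L^T\mid L^t,D)+\zeta$.

The pairs incident within $C\rho^T$ form a definable set containing $(P^T,L^T)$. Summing Proposition 2.3 over dyadic widths and dividing by $|\mathcal P||\mathcal L|$, we get
$$\rho^{I(T)-T+O(\zeta)}\le\max_{0\le t\le T}\rho^{(J(t)-3t)/2}.$$
Let $\zeta\to0$.

(2) Let $3t-J(t)$ attain its maximum $\Delta\ge0$ at $t_0$. By (1), $\min(I(t_0),t_0)\ge t_0-\Delta/2$. The hypothesis gives $\Delta\le\Delta-\kappa t_0$. Thus $t_0=0$ and $\Delta=0$, and (1) yields both conclusions.

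(3) Suppose the tuple has dimension $h>0$ over $D$, and add it to $D$. This lowers $I(T)$ by $h$, and lowers $J(t)$ by at most $2h$. Part (1) gives
$$h\le\tfrac12\max_t\min(3t,\,2h-\kappa t)<h,$$
which is a contradiction. $\square$

### 5.3. A simple profile

Call $g$ *additive* on a rectangle if it is a function of $\xi$ plus a function of $\eta$ there.

**Proposition 5.5.** *Some profile $g$ has one of the following forms.*

**(A)** *It is additive on the whole quadrant.*

**(B)** *There are $k\in(0,\infty)$ and $a_\pm,b_\pm\in[0,1]$ with the following two properties.*

- *For $z$ on the ray $\eta=k\xi$ and all $w\ge0$, we have $g(z+w)-g(z)\ge\beta|w|$.*
- *On the closed sectors above $(+)$ and below $(-)$ this ray,*
$$g(\xi,\eta)\le(1+a_\pm)\xi+(1+b_\pm)\eta.$$
*Equality holds throughout a sector if $a_\pm+b_\pm>1$ for that sector.*

*Proof.* Take the tree of Lemma 5.2 with $\zeta$ infinitesimal, put $\rho=e^{-\Lambda}$, and include the tree among the parameters. The leaves cover a fraction $\rho^{o(1)}$ of the root. By saturation, they contain a flag $\omega$ that avoids every definable set of density at most $\rho^c$, for each standard $c>0$.

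For $0\le\tau\le1$, let $C_\tau$ be the first node containing $\omega$ whose depth is at least $\tau\Lambda$. It determines its ancestors.

Each $(C_\tau,\rho,\omega)$ is a model. Condition (M2) holds because the possible nodes $C_\tau$ are disjoint. For $H'\le u'v'$, condition (M1) is Lemma 5.2(3). For $K=H'/u'v'>1$, first apply Lemma 5.1(2). This costs a factor $K^{3/2-\beta}(\log3K)^{O(1)}=O(1)$.

Use the cells of the root. The side lengths of $C_\tau$ define a monotone Lipschitz path $z(\tau)=(\xi(\tau),\eta(\tau))$ with $|z(\tau)|=\tau$. The node $C_\tau$ determines $Q(z(\tau))$, and its profile is
$$g_\tau(w)=\dim(Q(z(\tau)+w)\mid C_\tau).$$
For $\tau'\ge\tau$, monotonicity of dimension gives
$$\dim\bigl(Q(z(\tau')+w)\mid Q(z(\tau')),C_\tau\bigr)\ge\beta|w|. \tag{5.5}$$

*Case 1: the path has a horizontal or vertical tangent.* By symmetry, suppose that $\eta'(\tau)=0$. Given $n$, choose $r$ so that $\eta$ varies by at most $r/n$ on $[\tau,\tau+n^3r]$.

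The function $\tau'\mapsto\dim(\Theta_{\eta(\tau)+nr}\mid C_{\tau'})$ is nonincreasing and at most $nr$ on this interval. It therefore drops by at most $r/n$ on some subinterval $[\tau',\tau'+nr]$. Take a subsequential limit $g$ of $g_{\tau'}(r\,\cdot)/r$ as $n\to\infty$, together with the other rescaled dimensions of cells and intervals.

In the limit, at every base point $(\xi,0)$, both $\dim\Theta^t$ and $\dim(\Theta^t\mid P^t)$ equal a function $b(t)$ that does not depend on $\xi$. By (5.5) and Lemma 5.4(1), we have $I(t)\ge t$ there. Thus
$$b(t)+t\le\dim(\Theta^t\mid P^t)+I(t)=\dim L^t\le b(t)+t.$$
So $g(\xi,t)-g(\xi,0)$ does not depend on $\xi$, which is (A).

*Case 2: $\xi'>0$ and $\eta'>0$ almost everywhere.* We first replace $C_\tau$ by a fixed earlier node.

For rational $q$, let $h_q$ be the derivative of $\tau\mapsto\dim(Q(z(\tau))\mid C_q)$ on $(q,1)$. Almost everywhere, it is nonincreasing in $q$. Put $h(\tau)=\inf_{q<\tau}h_q(\tau)$. Comparison with rational $q$ just above $\tau$ gives $\dim(Q(z(\tau+r))\mid C_\tau)\ge\int_\tau^{\tau+r}h$. Hence, at a common Lebesgue point $\tau$ of these functions,
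$$\limsup_{r\to0}\frac1r\,I\bigl(Q(z(\tau+r));C_\tau\mid Q(z(\tau)),C_q\bigr)\le h_q(\tau)-h(\tau). \tag{5.6}$$
The right side tends to zero as $q\uparrow\tau$.

Both components of $z'(\tau)$ are positive. So $Q(z(\tau+Mr))$ determines every cell within a given multiple of $r$ from $z(\tau)$, once $M$ is large. By (5.6), the limiting rescaled dimensions over $C_\tau$ can be computed over $(C_q,Q(z(\tau)))$, letting first $r\to0$ and then $q\uparrow\tau$.

Fix $q$. For rational $\eta$, the interval function
$$[\xi,\xi+t]\longmapsto\dim(X_{\xi+t}\mid Q(\xi,\eta),C_q)$$
is superadditive and at most $t$. The infimum of its sums over partitions is additive. This infimum has a density $a(\xi,\eta)\in[0,1]$, which is nonincreasing in $\eta$. For rational $\eta_1\le\eta-t$ and $\eta_2\ge\eta$,
$$\int_\xi^{\xi+t}a(\cdot,\eta_2)\le\dim(X_{\xi+t}\mid Q(\xi,\eta),C_q)\le\int_\xi^{\xi+t}a(\cdot,\eta_1). \tag{5.7}$$
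The upper bound holds because $Q(\xi,\eta)$ and $X_{\xi_1}$ determine $Q(\xi_1,\eta_1)$ whenever $\xi_1\le\xi+t$.

By monotonicity, $a(\xi,\eta)$ has limits as $\eta$ approaches the path from above and from below. Choose $\tau$ so that $\xi(\tau)$ is also a Lebesgue point of these two limits and of every $a(\cdot,\eta)$, for all rational $q<\tau$. Impose the same conditions for $\Theta$ in place of $X$. Almost every $\tau$ qualifies.

Take a subsequential limit $g$ of $g_\tau(r\,\cdot)/r$ as $r\to0$. By (5.6) and (5.7), there are constants $a_\pm,b_\pm$ such that, in the limit,
$$\dim(X^t\mid Q(z))=a_\pm t,\qquad\dim(\Theta^t\mid Q(z))=b_\pm t$$
for $z$ inside the corresponding sector and $t$ small. The dividing ray has slope $k=\eta'(\tau)/\xi'(\tau)$.

Adding horizontal and vertical increments gives the stated upper bound on $g$. Inside a sector, we also have $J(t)=(a_\pm+b_\pm)t+2I(t)$ for small $t$. If $a_\pm+b_\pm>1$, the proof of Lemma 5.4(2) applies to these limits and gives $I(t)\ge t$. Both increments then attain their upper bounds. Finally, (5.5) gives the property on the ray. $\square$

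### 5.4. From planar incidences to flatness

Fix a model. We say that $\omega$ is *$m$-flat at $z=(\xi,\eta)$* if $Q(z)$ determines a plane $\Pi$ with $|\pi_2|\le1$, and a thickness $H_1=H\rho^{m+o(1)}\le H$, such that $\omega$ satisfies (5.2) with $(u\rho^\xi,H_1)$ in place of $(u,H)$.

The flag is $0$-flat everywhere, and flatness persists when $z$ increases. By (M1) and (5.4),
$$\omega\text{ is $m$-flat at }z\quad\Longrightarrow\quad g(z)\ge\beta|z|+m/4. \tag{5.8}$$

Write $p_z(t)=g(z+(t,0))-g(z)$ and $l_z(t)=g(z+(0,t))-g(z)$.

**Proposition 5.6.** *Let $0<\kappa\le1$. Suppose that $\omega$ is $m$-flat at $z$, that $g$ is additive on $z+[0,2T]^2$, and that*
$$p_z(r)+l_z(r)\ge(3+\kappa)r\qquad\text{for all }r\ge0. \tag{5.9}$$
*Let $0<t\le\kappa T/200$ and $z'=z+(t,0)$.*

1. *If $p_{z'}(r)+l_{z'}(r)\ge(3+\kappa)r$ on $[0,T]$, then $\omega$ is $(m+t)$-flat at $z'$.*
2. *If $2p_{z'}(r)+l_{z'}(r)\ge(5+\kappa)r$ on $[0,T]$, then $\omega$ is $(m+p_z(t))$-flat at $z'$.*

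*Proof.* Over either base cell, $Q(z)$ or $Q(z')$, additivity gives
$$I(P^T;L^T)\le T,\quad\dim(X^r\mid L^T)\ge p(r)-r,\quad\dim(\Theta^r\mid P^T)\ge l(r)-r \tag{5.10}$$
for $r\le T$. Here $p,l$ are the increments at that base.

Let $D$ consist of $Q(z)$, $\Pi$ and $H_1$. Normalize $x$ to $\hat x\in[0,1]$ in this cell, and put
$$\hat f=\frac{f-\Pi(x,y)}{H_1},\qquad\hat\sigma=\frac{u\rho^\xi(\sigma-\pi_1-\pi_2s)}{H_1}.$$
Then $|\hat f|,|\hat\sigma|\le1$, and the wedge condition gives
$$\hat V:=\hat f'-\hat f-\hat\sigma(\hat x'-\hat x)=\frac{V-\pi_2W}{H_1}\le\frac{2|W|}{H_1}. \tag{5.11}$$

*Step 1: two conjugates of $\omega$ over $D$ that share $L^T$ or $P^T$ satisfy $\hat V\le\rho^{3t}$.*

Suppose that $\omega_1,\omega_2$ violate this. Let $\lambda_i$ be $(\hat x,\hat f,\hat\sigma)(\omega_i)$, rounded to precision $\rho^{3t}/20$. Together these labels have dimension at most $18t$.

Fix a large standard $M$ and a small $\zeta$. Let $S_i\ni\omega_i$ consist of the flags in $Q(z)$ that have label $\lambda_i$ and satisfy the following condition. For $r$ in a $\zeta$-grid of $[0,M]$, their cells $P^r$ and $L^r$ have densities at most $\rho^{g(z)+p_z(r)-\zeta}$ and $\rho^{g(z)+l_z(r)-\zeta}$.

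Count incidences between the lines of $S_1$ and the points of $S_2$ in the normalized cell, and divide $\mathcal I$ by $|\mathcal Y|^2$. By (5.11), every such pair has $|W|\ge H_1\rho^{3t}/4$. Thus $\mathcal I$ vanishes below the corresponding normalized width.

Sum Proposition 2.3 from that width up to $C\rho^T$. At width $\rho^r$ with $r\le M$, the error is at most $\rho^{2g(z)+\kappa r/2-O(\zeta)}$, by (5.9). For larger $r$, including infinite values, (M1) bounds it by $\rho^{(\beta-3/2)r+o(1)}$. For $M$ large, we obtain
$$\mathcal I(C\rho^T)\le\rho^{2g(z)+\kappa T/2-O(\zeta)}. \tag{5.12}$$

By (5.4), the sets $S_1\cap L^T(\omega_1)$ and $S_2\cap P^T(\omega_2)$ have densities at least
$$\rho^{g(z)+l_z(T)+18t+\zeta}\qquad\text{and}\qquad\rho^{g(z)+p_z(T)+18t+\zeta}.$$
These two cells are the line and point cells of a single conjugate of $\omega$. They are therefore incident within $O(\rho^T)$. By (5.10), their joint dimension over $D,\lambda_1,\lambda_2$ is at least $p_z(T)+l_z(T)-T-18t$.

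The incident pairs of cells satisfying the two density bounds form a definable set containing this pair. Counting them gives
$$\mathcal I(C\rho^T)\ge\rho^{2g(z)+54t+O(\zeta)}.$$
Since $54t<\kappa T/2$, this contradicts (5.12).

*Step 2: concavity along lines.*

By saturation, Step 1 holds for all pairs in some $(D,L^T)$-definable set containing $\omega$. As in (5.3), this set satisfies
$$(\hat\sigma'-\hat\sigma)(\hat x'-\hat x)\le2\rho^{3t}.$$
Between nonadjacent intervals $X^t$, the slope $\hat\sigma$ can therefore increase by at most $2\rho^{2t}$. Its oscillations over these intervals consequently have bounded sum.

Only $O(\rho^{-c})$ intervals have oscillation at least $\rho^c$. By (5.10), the interval of $\omega$ has oscillation at most $\rho^{p_z(t)-t+o(1)}$.

From now on, work over $D'=(D,Q(z'))$. Let $P,L$ be the depth-$T$ point and line cells at $z'$. Include in them the corresponding cells at $z$, which does not change any dimension. Say that two values of $\hat f$ *agree* if they differ by at most $\rho^{p_z(t)+o(1)}$. Note that $t\le p_z(t)\le2t$. We have proved two facts.

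- Conjugates over $P$ have heights that agree.
- Conjugates over $L$ have edges whose heights agree, as affine functions on $X^t$.

In particular, $\hat f$ rounded to precision $\rho^t$ is determined by each of $P$ and $L$. Under the hypothesis of (1), Lemma 5.4(3) shows that $D'$ determines it. A vertical translation of $\Pi$ proves (1).

*Step 3: the edges lie in a plane.*

We use the lines meeting a fixed line, as in Wolff's hairbrush argument [16]. Write $p=p_{z'}$ and $l=l_{z'}$. Since both are at most $2r$, the hypothesis of (2) implies that of (1). It also gives $p(r)>r$ and $l(r)>r$ for $0<r\le T$.

Put $\omega_1=\omega$, and write $P_i,L_i$ for the cells of $\omega_i$. Choose a conjugate $\omega_2$ over $P_1$ whose cells are independent of $L_1$ over $P_1$. Then choose a conjugate $\omega_3$ of $\omega_2$ over $L_2$ whose cells are independent of $P_1,L_1$ over $L_2$. In normalized coordinates, (5.10) gives
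$$|s_2-s_1|\ge\rho^{o(1)},\qquad|x_3-x_1|\ge\rho^{o(1)}.$$

The first two edges meet, up to the allowed error, and are transverse. So some plane $\Pi'$ agrees with both, and its coefficients in these coordinates are at most $\rho^{o(1)}$. Round the coefficients to precision $\rho^{p_z(t)}$. Then $\Pi'$ is determined by $(L_1,L_2)$. It is also determined by $(L_1,P_3)$, because $P_3$ is at planar distance at least $\rho^{o(1)}$ from $L_1$.

Apply Lemma 5.4 to $\omega_3$ over $(D',L_1)$. The cells $L_1$ and $L_2^r$ determine the slope $\Theta_2^r$ and the crossing abscissa $X_1^r$. By independence and (5.10),
$$\dim(L_2^r\mid L_1)\ge p(r)+l(r)-2r,\qquad\dim(P_3^r\mid L_2^r,L_1)\ge p(r)-r.$$
Hence $J(r)\ge(2+\kappa)r+I(r)$ over this base. Lemma 5.4(2) gives $J(r)\ge(3+\kappa)r$. Independence also gives
$$I(P_3;L_2\mid L_1)\le I(P_3;L_2)\le T.$$
By Lemma 5.4(3), $L_1$ determines $\Pi'$.

By symmetry, so does $L_2$. Since $L_1$ and $L_2$ are independent over $P_1$, the cell $P_1$ determines $\Pi'$ as well. A further application of Lemma 5.4(3) shows that $D'$ determines $\Pi'$.

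It remains to arrange that $|\pi_2'|\le1$ in the original coordinates. Among three independent conjugates of $\omega_2$ over $L_2$, one lies between the other two. Thus $\omega_2$ has conjugates on both sides, at normalized distance at least $\rho^{o(1)}$. They give both signs of $W(\omega_1,\cdot)$.

For these flags, $V$ differs from $\pi_2'W$ by at most $H_1\rho^{p_z(t)+o(1)}$. The inequality $V\le|W|$ therefore yields
$$(|\pi_2'|-1)\,uv\rho^{|z'|}\le H_1\rho^{p_z(t)+o(1)}.$$
Truncate $\pi_2'$ to $[-1,1]$, keeping the plane fixed over the central line of the cell. The resulting change is within the permitted thickness. This proves (2). $\square$

### 5.5. Proof of Theorem 3.2

We rule out both profiles in Proposition 5.5.

**Case (A).** Put $p(t)=g(t,0)$. Condition (5.9) holds at the origin. We may take $T$ arbitrarily large, and $l_{(t,0)}(r)\ge\beta r$ for every $t$.

Given $t_0>0$, let $t$ minimize $p(t)-\frac32t$ on $[t_0,\infty)$. Then $p_{(t,0)}(r)\ge\frac32r$, so Proposition 5.6(1) applies. By (5.8), $p(t)\ge(\beta+\frac14)t$. Minimality now gives
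$$p(t_0)\ge(\beta+\tfrac14)t_0\qquad\text{for every }t_0>0.$$

We can therefore choose $t$ minimizing $p(t)-\frac74t$ on $[1,\infty)$. At this point Proposition 5.6(2) applies, and gives $p(t)\ge\beta t+p(t)/4$. Thus $p(t)>2t$, contrary to the Lipschitz bound.

**Case (B).** Consider a sector with $a+b>1$, where we omit the signs. Condition (5.9) holds throughout its interior, with a fixed $\kappa$. For example, in the upper sector the vertical rate is $1+b\ge\beta$. The horizontal rate is $1+a$ until the dividing ray is reached, and its average from that point on is at least $\beta$. The lower sector is symmetric.

Let the direction $(1,k')$ lie in the closed sector. Start at an interior point, and alternate small horizontal steps $t$ with vertical steps $k't$. This staircase stays a fixed distance from the boundary. So Proposition 5.6 applies at every step, with the same $t$ and $T$. Letting the number of steps tend to infinity in (5.8), and using $\beta>3/2$, we obtain
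$$a+k'(b-\tfrac12)>\tfrac34, \tag{5.13}$$
and
$$\tfrac34a+k'(b-\tfrac12)>\tfrac34\qquad\text{if }2a+b>2. \tag{5.14}$$

We claim that
$$k<1\qquad\text{and}\qquad a_-+kb_-\le1. \tag{5.15}$$

If $a_-+b_-\le1$, the lower sector cannot contain the diagonal, because $g(1,1)>3$. Both assertions follow.

If $a_-+b_->1$, take $k'=0$. Then (5.13) gives $a_->3/4$. The conclusion of (5.14) is impossible, so $b_-\le2-2a_-$. Taking $k'=k$ in (5.13) now gives $(a_--\frac34)(1-2k)>0$. Hence $k<1/2$, and (5.15) follows again.

The diagonal thus lies in the upper sector. Consequently $a_++b_+>1$, and $g$ is linear there. Write $a=a_+$ and $b=b_+$. Comparing the two sectors on the ray gives
$$a+kb\le a_-+kb_-\le1.$$

By (5.13), this implies $k<1/2$. Also $b>1/2$, since $g(0,1)\ge\beta$. Therefore
$$2a+b=2\bigl(a+k(b-\tfrac12)\bigr)+(1-2k)(b-\tfrac12)+\tfrac12>2.$$
So (5.14) applies with $k'=k$. However,
$$\tfrac34a+k(b-\tfrac12)=\tfrac34(a+kb)+k\bigl(\tfrac b4-\tfrac12\bigr)\le\tfrac34.$$
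This contradiction proves Theorem 3.2, and completes the proof of Theorem 1.1. $\square$

## 6. Conclusion

We have determined the worst-case memory exponent, in every degree, for approximating Vietoris–Rips barcodes in $\mathbb R^3$ above a fixed scale in one pass. In degree one, refining the lattice costs up to $\varepsilon^{-3}$ points per cube, while the optimal single-pass cost is $\varepsilon^{-7/4+o(1)}$. With unrestricted access, $O(\varepsilon^{-1})$ points per cube suffice on average.

The results concern memory, and we have not optimized running time. The proof of Theorem 3.2 uses compactness, so it gives no explicit bound on the $o(1)$ term. Step 2 of Proposition 5.6 relies on the edges being one-dimensional. We leave the degree-one exponent in higher ambient dimensions open.
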